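\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}

\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathbb K}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cf}{{\rm cf}}
\newcommand{\Ann}{{\rm Ann}}
\newcommand{\Disc}{{\rm Disc}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Reed--Solomon codes and the $\alpha$-invariant of the Chow form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{minimum distance, inverse systems, Reed--Solomon code, Hankel determinant, Waring rank}

\begin{abstract}
Garrousian and Toh\v{a}neanu proved that the minimum distance of a linear code is at least $\alpha-1$, where $\alpha$ is the initial degree of the annihilator of its Chow form. We show that for Reed--Solomon codes the quality of this bound depends on the parity of the dimension $k$. For even $k$, in characteristic $0$ or greater than $n$, the code of length $n\geq 2k-2$ evaluated at the $n$-th roots of unity has $\alpha=k$, the least value possible for an MDS code with these parameters. Over $\CC$ and for $k\geq3$, we determine all Reed--Solomon codes with $n\geq4k\alpha^2$ and compute their $\alpha$. None has odd dimension.
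\end{abstract}
\maketitle

\section{Introduction}

Let $\C$ be an $[n,k,d]$-linear code over a field $\K$, with $k\geq2$. The columns of a generating matrix, which we assume nonzero, define linear forms $\ell_1,\ldots,\ell_n\in R:=\K[x_0,\ldots,x_{k-1}]$. Their product $\cf(\C)=\ell_1\cdots\ell_n$ is the {\em Chow form} of $\C$. The ring $T:=\K[\partial_0,\ldots,\partial_{k-1}]$ acts on $R$ by differentiation. We write $\alpha(\C)$ for the $\alpha$-invariant of the ideal $\Ann(\cf(\C))\subset T$, that is, the least degree of a nonzero homogeneous operator that annihilates $\cf(\C)$.

In characteristic $0$ or greater than $n$, Garrousian and Toh\v{a}neanu \cite[Proposition 3.1]{GaTo} proved that
\begin{equation}\label{GT}
d\geq\alpha(\C)-1.
\end{equation}
They tested the bound on two MDS codes (codes with $d=n-k+1$), found equality for one of them only, and asked when equality holds. We look at the opposite extreme: how small can $\alpha(\C)$ be when $d$ is as large as possible?

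Arrangements with many dependencies can have very small $\alpha$. For instance, the defining polynomial of a Coxeter arrangement is harmonic; see \cite{TeWo} for the annihilators of reflection arrangements. For MDS codes, which correspond to generic arrangements, the best result we know is due to DiPasquale, Flores and Peterson \cite[Proposition 4.10]{DiFlPe}:
\begin{equation}\label{DFP}
\alpha(\C)\geq\min\{k,\,n-k+2\}.
\end{equation}
The right side stops growing at $n=2k-2$. For $k=2$ the form $x_0^n-x_1^n$ explains why, and \cite[Section 5]{DiFlPe} contains examples with $k=3$, $n=6$ and $\alpha=3$. For $k\geq3$ we know of no earlier family of MDS codes of unbounded length and bounded $\alpha$.

\medskip

In Section 2 we find such a family in every even dimension. Let $k$ be even, and let the characteristic be $0$ or greater than $n$. Then the Reed--Solomon code evaluated at the $n$-th roots of unity attains \eqref{DFP}, for every $n\geq k$ (Theorem \ref{sharp}). For $n\geq2k-2$ the bound \eqref{GT} therefore misses its minimum distance by $n-2k+2$, the largest error possible for an MDS code. The operator responsible is a product of two Hankel determinants.

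In Section 3 we work over $\CC$ and explain these examples. Theorem \ref{main} says that every Reed--Solomon code of dimension $k\geq3$ satisfies one of the following:
\begin{enumerate}
\item $n<4k\,\alpha(\C)^2$.
\item $k$ is even, the evaluation points are, after a M\"obius transformation, the roots of a polynomial $t^{n-p}A(t)+B(t)$ with $\deg A\leq p$ and $\deg B=q$, and
$$\alpha(\C)=\frac k2\,(p+q+2).$$
\end{enumerate}
So for complex Reed--Solomon codes of odd dimension the bound \eqref{GT} has a converse,
$$\alpha(\C)-1\leq d<4k\,\alpha(\C)^2,$$
while in even dimension no converse exists. We also compute the whole annihilator of the codes in (2) in low degrees (Theorem \ref{ideal}). As a consequence, for fixed $k$, the $n\times n$ circulant determinant with $k$ consecutive diagonals has Waring rank of order $n^{k-2}$ if $k$ is even and $n^{k-1}$ if $k$ is odd (Corollary \ref{waring}).

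\medskip

The idea is to write the Chow form in terms of the roots of the message polynomial. An operator of low order that annihilates it then yields ordinary differential equations for the polynomial of evaluation points. These equations have a second common solution, and we use it to lower the dimension by two. This is where parity enters. The classical tools are credited where they appear; for inverse systems we refer to \cite{IaKa}.

\section{The Chow form of a Reed--Solomon code}

Put $r:=k-1$ and $g(t):=x_0+x_1t+\cdots+x_rt^r$, with the convention $g(\infty)=x_r$. The {\em Reed--Solomon code} with distinct evaluation points $c_1,\ldots,c_n\in\mathbb P^1$, $n\geq k$, is the MDS code with $\ell_i=g(c_i)$. Rescaling the $\ell_i$, or moving the $c_i$ by a M\"obius transformation, changes $\cf(\C)$ only by a scalar and a linear change of variables. So $\alpha(\C)$ is unaffected, and all our results cover generalized Reed--Solomon codes. Let
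$$P(t):=\prod_{c_i\neq\infty}(t-c_i).$$
This polynomial is squarefree, of degree $n$ or $n-1$.

Except in Subsection \ref{rootsofunity}, the field is $\CC$.

\subsection{Root coordinates}

Write $g=x_r(t-z_1)\cdots(t-z_r)$. Let $\DD\subset\CC$ be a disc. On the connected manifold where $x_r\neq0$ and the $z_s\in\DD$ are distinct, the $x_i$ are local coordinates, so $T$ acts on holomorphic functions. For $u_1,\ldots,u_r$ holomorphic on $\DD$, set
$$[u_1,\ldots,u_r]:=x_r^n\,u_1(z_1)\cdots u_r(z_r).$$
Since $g(c)=x_r\prod_s(c-z_s)$, we have
\begin{equation}\label{chow}
\cf(\C)=\pm[P,\ldots,P].
\end{equation}

For a vector space $U$ of holomorphic functions on $\DD$, let $\fa_r(U)\subset\CC[\partial_0,\ldots,\partial_r]$ be the ideal of operators that annihilate $[u_1,\ldots,u_r]$ for all $u_1,\ldots,u_r\in U$. It is homogeneous, because these functions are homogeneous of degree $n$. Membership can be tested on any nonempty open set. Later we will vary $r$ while keeping $n$ fixed. For $r=0$ the bracket is $x_0^n$, so $\fa_0(U)=\langle\partial_0^{n+1}\rangle$.

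\subsection{Hankel determinants}

Suppose $k=2h$ is even, and consider
$$H_0:=\det(\partial_{i+j})_{0\leq i,j<h},\qquad H_1:=\det(\partial_{i+j+1})_{0\leq i,j<h}.$$
Note that $H_0$ does not involve $\partial_r$, and $H_1$ does not involve $\partial_0$.

The quadratic equations in the next proof go back to Mayr; see \cite{St}. The passage to products is the usual way of finding equations of secant varieties.

\begin{lem}\label{hankel}
Let $J\subset\{1,\ldots,r\}$ with $|J|<h$, and let $\phi$ be holomorphic on $\DD$. Then $H_0$ and $H_1$ annihilate $\prod_{s\in J}\phi(z_s)$.
\end{lem}
\begin{proof}
If $z$ is a simple root of $g$, then $\partial_iz=-z^i/g'(z)$. Hence $\partial_i\phi(z)$ is the residue of $-\phi'(t)t^i/g(t)$ at $z$. Writing the residue as a contour integral and differentiating again gives
$$\partial_i\partial_j\,\phi(z)={\rm Res}_{t=z}\frac{\phi'(t)\,t^{i+j}}{g(t)^2}.$$
This depends only on $i+j$. So if $M$ is either of the two Hankel matrices, the $2\times2$ minors of $M$ annihilate $\phi(z)$.

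By the Leibniz rule, $\det M$ acts on the product as $\det\big(\sum_{s\in J}M^{(s)}\big)$, where $M^{(s)}$ is a copy of $M$ acting on the factor $\phi(z_s)$ alone. Expand this determinant by multilinearity in its $h$ rows. Since $|J|<h$, each term has two rows from the same $M^{(s)}$. Laplace expansion along these two rows shows that the term acts as zero.
\end{proof}

We say that $\C$ has {\em type $(p,q)$}, where $p+q<n$, if after a M\"obius transformation
\begin{equation}\label{type}
P=t^{n-p}A+B,\qquad \deg A\leq p,\quad A(0)\neq0,\quad\deg B=q.
\end{equation}
When dealing with such a code we always use coordinates in which \eqref{type} holds. General $A$ and $B$ give a squarefree polynomial, so every type occurs for all $n\geq k$ with $n>p+q$. Type $(0,0)$ means that the evaluation points can be moved to the $n$-th roots of unity.

\begin{prop}\label{upper}
Let $k=2h$, let $A$ and $B$ be as in \eqref{type}, and let $U={\rm Span}\{t^{n-p}A,B\}$. Then
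$$\Theta_h:=H_0^{q+1}H_1^{p+1}\in\fa_r(U).$$
In particular, $\Theta_h$ annihilates the Chow form of a code of type $(p,q)$ and dimension $2h$.
\end{prop}
\begin{proof}
We first note that if $\theta F=0$ and $Q$ is a polynomial of degree $e$, then
\begin{equation}\label{leibniz}
\theta^{e+1}(QF)=0.
\end{equation}
Indeed, in the Leibniz expansion of the left side, the operators acting on $F$ are derivatives of order at most $e$ of the polynomial $\theta^{e+1}$, and these are multiples of $\theta$.

By multilinearity it suffices to treat $F=[u_1,\ldots,u_r]$, where $u_s=t^{n-p}A$ for $s\in J$ and $u_s=B$ for $s\notin J$. Put $\phi=t^{n-p}A/B$, and take a disc free of its zeros and poles. Since $r=2h-1$, either $J$ or its complement has fewer than $h$ elements.

If $|J|<h$, write
$$F=\Big(x_r^q\prod_{s=1}^rB(z_s)\Big)\cdot\Big(x_r^{n-q}\prod_{s\in J}\phi(z_s)\Big).$$
The first factor is a polynomial of degree $q$ in $x$. The second is annihilated by $H_0$, by Lemma \ref{hankel} and because $H_0$ does not involve $\partial_r$. So $H_0^{q+1}F=0$.

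Otherwise, use $x_rz_1\cdots z_r=\pm x_0$ to write
$$F=\pm\Big(x_r^p\prod_{s=1}^rA(z_s)\Big)\cdot\Big(x_0^{n-p}\prod_{s\notin J}\phi(z_s)^{-1}\Big).$$
The same argument gives $H_1^{p+1}F=0$. The last assertion follows from \eqref{chow}, since $P\in U$.
\end{proof}

\subsection{Roots of unity}\label{rootsofunity}

The bound \eqref{DFP} is proved in \cite{DiFlPe} in characteristic zero. We include a short proof that also covers finite fields.

\begin{lem}\label{lower}
If $\K$ has characteristic $0$ or greater than $n$, then every $[n,k]$ MDS code over $\K$ satisfies \eqref{DFP}.
\end{lem}
\begin{proof}
Let $\theta\in\Ann(\cf(\C))$ be homogeneous of degree $a\leq\min\{k-1,d\}$. With $\ell_I=\prod_{i\in I}\ell_i$, the Leibniz rule gives
$$0=\sum_{|I|=a}\theta(\ell_I)\,\ell_{[n]\setminus I},$$
where the $\theta(\ell_I)$ are constants. Any $k$ of the $\ell_i$ are independent. So for each $I$ there is a point, over the algebraic closure, at which exactly the $\ell_i$ with $i\in I$ vanish. Evaluating there gives $\theta(\ell_I)=0$. For $a\leq d$ the products $\ell_I$ span $R_a$, by \cite[Theorem 3.1]{To}. Hence $\theta=0$.
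\end{proof}

\begin{thm}\label{sharp}
Let $k$ be even and $n\geq k$. Let $\K$ have characteristic $0$ or greater than $n$, and contain the $n$-th roots of unity. The Reed--Solomon code $\C$ of dimension $k$ evaluated at these roots satisfies
$$\alpha(\C)=\min\{k,\,n-k+2\}.$$
This is the minimum of $\alpha$ over all $[n,k]$ MDS codes over $\K$.
\end{thm}
\begin{proof}
Over any such field, $\cf(\C)$ is the determinant $f_{n,k}$ of the $n\times n$ circulant matrix with first row $(x_0,\ldots,x_r,0,\ldots,0)$. Proposition \ref{upper}, for $P=t^n-1$, gives $H_0H_1f_{n,k}=0$ over $\CC$. This identity has integer coefficients, so it holds over $\K$.

The operator $H_0H_1$ is nonzero over $\K$, since its lexicographically leading term is $\partial_0\partial_1\cdots\partial_r$. Hence $\alpha(\C)\leq k$. Also $\alpha(\C)\leq n-k+2$ by \eqref{GT}. Lemma \ref{lower} finishes the proof.
\end{proof}

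\begin{exm}
The Reed--Solomon code of dimension $4$ over $\mathbb F_{101}$, evaluated at all nonzero elements, has minimum distance $97$. Its Chow form is annihilated by
$$(\partial_0\partial_2-\partial_1^2)(\partial_1\partial_3-\partial_2^2),$$
so \eqref{GT} gives only $d\geq3$.
\end{exm}

\section{The parity of the dimension}

From now on $\C$ is a Reed--Solomon code over $\CC$.

\subsection{A second solution}

Fix $a\geq1$, and put $\beta:=2a(r-1)$ and $D:=d/dt$. Consider the spaces of ordinary differential operators
$$\mathcal L:={\rm Span}\{t^jD^m\mid 0\leq m\leq a,\ 0\leq j\leq\beta+m\},\qquad N:=\{L\in\mathcal L\mid LP=0\}.$$
An operator in $\mathcal L$ raises the degree of a polynomial by at most $\beta$, and lowers its order of vanishing at a point of $\CC$ by at most $a$. Note that $\beta+a=(2k-3)a$.

Let $U_N$ be the space of holomorphic functions on $\DD$ annihilated by all of $N$. It contains $P$.

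\begin{lem}\label{separate}
$\Ann(\cf(\C))_a\subseteq\fa_r(U_N)$.
\end{lem}
\begin{proof}
In the coordinates $(x_r,z_1,\ldots,z_r)$ we have
$$\partial_i=\frac1{x_r}\Big(\delta_{ir}\,x_r\frac{\partial}{\partial x_r}-\sum_{s=1}^r\frac{z_s^i}{\prod_{l\neq s}(z_s-z_l)}\,\frac{\partial}{\partial z_s}\Big).$$
The coefficient of $\partial/\partial z_s$ is a rational function of degree at most $1$ in $z_s$, and of negative degree in the other roots. By induction on $a$, for $\theta\in T_a$,
$$\theta[u_1,\ldots,u_r]=x_r^{n-a}\sum_{0\leq m_1,\ldots,m_r\leq a}C_{\bf m}(z)\prod_su_s^{(m_s)}(z_s).$$
Here $C_{\bf m}$ is a rational function independent of the $u_s$. It has degree at most $m_s$ in $z_s$, and its only poles are along the diagonals $z_s=z_l$, of order at most $2a$.

Multiply by $x_r^{a-n}\Delta^{2a}$, where $\Delta=\prod_{s<l}(z_s-z_l)$ has degree $r-1$ in each root. The result is $\Lambda(u_1\otimes\cdots\otimes u_r)$ for a tensor $\Lambda\in\mathcal L^{\otimes r}$ that depends only on $\theta$.

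If $\theta$ annihilates $\cf(\C)$, then by \eqref{chow} $\Lambda$ lies in the kernel of the $r$-th tensor power of the map $\mathcal L\to\CC[t]$, $L\mapsto LP$. This kernel is the sum of the spaces $\mathcal L\otimes\cdots\otimes N\otimes\cdots\otimes\mathcal L$. So $\Lambda$ annihilates $U_N^{\otimes r}$.
\end{proof}

The next proof is a form of the standard degree bound for the greatest common right divisor of differential operators; compare \cite{Gr}.

\begin{lem}\label{second}
If $n\geq4ka^2$, then $\dim U_N\geq2$ for a suitable disc $\DD$.
\end{lem}
\begin{proof}
We may assume $N\neq0$. In the ring $W=\CC(t)[D]$ every left ideal is principal, so $WN=WL_*$ for a monic operator $L_*$. Its order $\rho$ is positive, since $L_*P=0$. On a disc free of the poles of its coefficients, its $\rho$-dimensional solution space lies in $U_N$. We must exclude $\rho=1$.

Suppose $\rho=1$. Choose $L_1\in N$ of maximal order $b\leq a$. The module $WN/WL_1$ has dimension $b-1$ over $\CC(t)$. Let $V_i$ be the $\CC(t)$-span in it of the operators $D^jL$ with $j\leq i$ and $L\in N$. Since $V_{i+1}=V_i+DV_i$, the chain $0\subseteq V_0\subseteq V_1\subseteq\cdots$ increases strictly until it fills the module. Hence $V_{b-1}=WN/WL_1$.

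So every element of $WN$ of order at most $2b-1$ is a combination of operators $D^jL$ with $j<b$ and $L\in N$, plus a left multiple of $L_1$. That multiple also has order at most $2b-1$, so it is a combination of the $D^jL_1$ with $j<b$. Thus the operators $D^jL$, with $j<b$ and $L\in N$, span the space of elements of $WL_*$ of order at most $2b-1$. This space has dimension $2b-1$.

Choose a basis among these operators. Its coefficients form a $(2b-1)\times2b$ matrix of full rank, whose entries are polynomials of degree at most $\beta+a$. The kernel is spanned by $(P,P',\ldots,P^{(2b-1)})$, and also by the vector $(\mu_0,\mu_1,\ldots)$ of signed maximal minors. Therefore $\mu_0\neq0$ and $\mu_0P'=\mu_1P$. Since $P$ is squarefree, it divides $\mu_0$. This gives
$$n\leq\deg\mu_0+1\leq(2a-1)(2k-3)a+1<4ka^2,$$
a contradiction.
\end{proof}

\subsection{Lowering the dimension by two}

Let $r\geq2$. We regard $x_2,\ldots,x_r$ as the coefficients of
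$$\tilde g:=x_2+x_3t+\cdots+x_rt^{r-2},$$
so that $\fa_{r-2}(U)\subset\CC[\partial_2,\ldots,\partial_r]$.

Give $\partial_0$ weight $2$, give $\partial_1$ weight $1$, and give the other variables weight $0$. For $\theta\neq0$, let $\theta^\circ$ be its component of highest weight. Let $\tau$ be the automorphism of $T[\partial_0^{-1}]$ that sends $\partial_2$ to $\partial_2+\partial_1^2/\partial_0$ and fixes the other variables. It preserves degree and weight.

\begin{prop}\label{descent}
Suppose $0\in\DD$ and $U$ contains two functions whose Wronskian is nonzero at $0$. Let $0\neq\theta\in\fa_r(U)_a$, let $w$ be the weight of $\theta^\circ$, and write
$$\tau(\theta^\circ)=\sum_{2i+j=w}\partial_0^i\,\partial_1^j\,\theta_j,\qquad\theta_j\in\CC[\partial_2,\ldots,\partial_r].$$
Then the $\theta_j$ are homogeneous of degree at most $a$, they are not all zero, and they all lie in $\fa_{r-2}(U)$.
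\end{prop}
\begin{proof}
The first two claims are clear, since $\tau$ is a graded automorphism and $i+j=(w+j)/2\geq0$.

Let $u,v$ be the two functions, and let $u_3,\ldots,u_r\in U$. Then $\theta$ annihilates
$$F=[u,v,u_3,\ldots,u_r]-[v,u,u_3,\ldots,u_r]=x_r^n\,(z_1-z_2)\,E(z_1,z_2)\prod_{s\geq3}u_s(z_s),$$
where $E$ is holomorphic and $E(0,0)\neq0$.

Let $x$ range over a small ball on which $x_2x_r\neq0$, the quadratic $x_0+x_1t+x_2t^2$ has distinct roots $y_1,y_2$, and $\tilde g$ has distinct roots in $\DD$. Put $x^\epsilon=(\epsilon^2x_0,\epsilon x_1,x_2,\ldots,x_r)$. For small $\epsilon$, the polynomial with coefficients $x^\epsilon$ has two roots $z_s=\epsilon y_s+O(\epsilon^2)$, $s=1,2$. Its other roots tend to those of $\tilde g$. Hence, locally uniformly,
$$\lim_{\epsilon\to0}\epsilon^{-1}F(x^\epsilon)=E(0,0)\,\omega\,\tilde F.$$
Here $\tilde F=[u_3,\ldots,u_r]$ is formed with respect to $\tilde g$, and
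$$\omega=y_1-y_2=S/x_2,\qquad S^2=x_1^2-4x_0x_2.$$
The function $F(x^\epsilon)$ is annihilated by $\epsilon^w\theta(\epsilon^{-2}\partial_0,\epsilon^{-1}\partial_1,\partial_2,\ldots,\partial_r)$, and this operator tends to $\theta^\circ$. So $\theta^\circ(\omega\tilde F)=0$.

Now apply $\partial_0^a$ and expand by the Leibniz rule. Only $\partial_2$ acts on both factors. Each derivative $\partial_2$ that falls on $\omega$ can be combined with a $\partial_0$, and
$$\partial_0\partial_2\,\omega=-4x_0/S^3=\partial_1^2\,\omega.$$
We obtain
$$\sum_{2i+j=w}\big(\partial_0^{a+i}\partial_1^j\omega\big)\,\big(\theta_j\tilde F\big)=0.$$

Fix $x_2,\ldots,x_r$, so that the $\theta_j\tilde F$ are constants. The function $\partial_0^{a+i}\partial_1^j\omega$ is $S^{1-2(a+i+j)}$ times a polynomial in $x_0,x_1$ that is congruent, modulo $S^2$, to a nonzero multiple of $x_1^j$. The numbers $i+j=(w+j)/2$ are distinct. So these functions have distinct orders along the parabola $S=0$, and they are linearly independent. Hence $\theta_j\tilde F=0$ for every $j$.
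\end{proof}

\begin{cor}\label{parity}
Let $\dim U\geq2$ and $r\geq2$. If $\fa_r(U)_a\neq0$, then $\fa_{r-2}(U)_a\neq0$. In particular, if $r$ is even, then $\fa_r(U)_a=0$ for all $a\leq n$.
\end{cor}
\begin{proof}
Two independent functions in $U$ have nonzero Wronskian at some point. A translation of $t$ moves this point to $0$. It acts on $g$ and on $\tilde g$ by linear changes of variables that fix the leading coefficient, so Proposition \ref{descent} applies. For even $r$, descend to $\fa_0(U)=\langle\partial_0^{n+1}\rangle$.
\end{proof}

\subsection{Codes of type $(p,q)$}

\begin{thm}\label{ideal}
Let $\C$ be an $[n,k]$ Reed--Solomon code of type $(p,q)$, and let $a\geq1$ satisfy $n>p+q+(2k-3)a$. Then
$$\Ann(\cf(\C))_a=\begin{cases}0,&\text{if $k$ is odd,}\\ \langle H_0^{q+1}H_1^{p+1}\rangle_a,&\text{if $k$ is even.}\end{cases}$$
\end{thm}
\begin{proof}
Let $L\in N$, so that $L(t^{n-p}A)=-L(B)$. The left side is divisible by $t^{n-p-a}$, and the right side has degree at most $q+\beta<n-p-a$. So both sides vanish. Hence the two-dimensional space $U={\rm Span}\{t^{n-p}A,B\}$ lies in $U_N$. Lemma \ref{separate} and \eqref{chow} now give
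$$\Ann(\cf(\C))_a=\fa_r(U)_a.$$
For odd $k$, Corollary \ref{parity} finishes the proof.

For even $k$, we show by induction on $h$ that $\fa_{2h-1}(U)$ and $\langle\Theta_h\rangle$ agree in all degrees $e\leq a$. One inclusion is Proposition \ref{upper}. Note that $a\leq n-\max\{p,q\}$.

Let $h=1$, so that $\Theta_1=\partial_0^{q+1}\partial_1^{p+1}$. Take $0\neq\theta\in\fa_1(U)_e$, and let $\partial_0^i$ be the highest power of $\partial_0$ dividing it. The term of $[B]$ with the highest power of $x_0$ is a nonzero multiple of $x_0^qx_1^{n-q}$. If $i\leq q$, then $x_0^{q-i}x_1^{n-q-e+i}$ occurs in $\theta[B]$ with nonzero coefficient, which is impossible. So $\partial_0^{q+1}$ divides $\theta$. Likewise, the term of $[t^{n-p}A]$ with the highest power of $x_1$ is a nonzero multiple of $x_0^{n-p}x_1^p$, so $\partial_1^{p+1}$ divides $\theta$.

Let $h\geq2$, and put $b=p+q+2$. Choose $t_0\neq0$ at which the Wronskian of $t^{n-p}A$ and $B$ is nonzero, and expand polynomials in powers of $t-t_0$. This replaces $\partial_i$ by $\sum_j\binom ijt_0^{i-j}\partial_j$. After unitriangular row and column operations, the two Hankel determinants of any given size become
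$$\det(\partial_{i+j})\qquad\text{and}\qquad\det(\partial_{i+j+1}+t_0\partial_{i+j}).$$
Each has degree exactly one in its first variable. So, by induction, in the new coordinates $\fa_{r-2}(U)$ is generated in degrees at most $a$ by a form $\Theta'\in\CC[\partial_2,\ldots,\partial_r]$ of degree $(h-1)b$, whose degree in $\partial_2$ is $b$. Therefore
$$\Psi:=\partial_0^b\,\tau^{-1}(\Theta')$$
is a polynomial of degree $hb$ that is not divisible by $\partial_0$.

Let $0\neq\theta\in\fa_r(U)_e$. By Proposition \ref{descent}, $\Theta'$ divides $\tau(\theta^\circ)$. So $\Psi$ divides $\theta^\circ$ in $T[\partial_0^{-1}]$, and hence in $T$. The highest weight components of the elements of a finite-dimensional space span a space of the same dimension. Since $\deg\Psi=\deg\Theta_h$, we get
$$\dim\fa_r(U)_e\leq\dim\langle\Psi\rangle_e=\dim\langle\Theta_h\rangle_e,$$
and equality follows.
\end{proof}

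In particular, in odd dimension the code evaluated at the $n$-th roots of unity has $\alpha(\C)\geq n/(2k-3)$.

\subsection{The classification}

Two solutions were enough to rule out odd dimension. We now show that three solutions rule out even dimension $k\geq4$ as well.

Let $\Disc$ be the discriminant on the space of binary cubics, and let $\Disc^*$ be the discriminant on the dual space. The complement of $\Disc^*=0$ is a single ${\rm GL}_2$-orbit. We use the known $b$-function of this prehomogeneous space \cite{Sh,Ki}: for some constant $c\neq0$,
\begin{equation}\label{bfunction}
\Disc^*(\partial)\,\Disc^{s+1}=c\,(s+1)^2\big(s+\tfrac56\big)\big(s+\tfrac76\big)\,\Disc^s.
\end{equation}

\begin{lem}\label{three}
If $\dim U\geq3$, then $\fa_3(U)=0$.
\end{lem}
\begin{proof}
After a translation, we can choose $u_1,u_2,u_3\in U$ with nonzero Wronskian at $0$. Then $\det(u_i(z_j))=\Delta\cdot E$, with $E$ holomorphic and $E(0)\neq0$.

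Suppose $0\neq\theta\in\fa_3(U)$. Then $\theta$ annihilates $x_3^n\Delta E$. The substitution $x\mapsto(\epsilon^3x_0,\epsilon^2x_1,\epsilon x_2,x_3)$ multiplies the roots by $\epsilon$. Let $\epsilon\to0$, as in the proof of Proposition \ref{descent}. We find that the highest component of $\theta$ for the weights $(3,2,1,0)$ annihilates
$$x_3^n\Delta=x_3^{n-2}\sqrt{\Disc}.$$

Call a function {\em torsion} if some nonzero element of $T$ annihilates it. Torsion functions are closed under sums, derivatives and linear changes of variables. By \eqref{leibniz} they are also closed under multiplication by polynomials. So
$$\mathcal J:=\{Q\in R\mid Q\sqrt{\Disc}\text{ is torsion}\}$$
is a ${\rm GL}_2$-stable ideal. It contains $x_3^{n-2}=g(\infty)^{n-2}$, hence $g(c)^{n-2}$ for every $c$. It therefore contains $R_e$ for some $e$.

If $e\geq1$ and $Q\in R_{e-1}$, Euler's formula gives
$$\sum_{i=0}^3\partial_i\big(x_iQ\sqrt{\Disc}\big)=(e+5)\,Q\sqrt{\Disc}.$$
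So $R_{e-1}\subset\mathcal J$, and by repetition $1\in\mathcal J$.

Thus the annihilator of $\sqrt{\Disc}$ is a nonzero ${\rm GL}_2$-stable ideal of $T$. Its zero set misses the open orbit, so by the Nullstellensatz it contains a power of $\Disc^*$. This contradicts \eqref{bfunction}, whose right side does not vanish for $s\in\frac12+\mathbb Z$.
\end{proof}

We also need two classical facts on binary forms; see \cite[Section 1.3]{IaKa}.
\begin{itemize}
\item (Sylvester) Suppose a nonzero binary form of degree $n$ is annihilated by a nonzero operator of degree $a\leq n$. Then it is a sum $F_1+\cdots+F_\sigma$ of nonzero forms, where $F_s$ vanishes to order exactly $n-p_s$ at a point $\gamma_s\in\mathbb P^1$, the $\gamma_s$ are distinct, and $\sum(p_s+1)\leq a$.
\item (Jordan's lemma) Suppose binary forms $G_1,\ldots,G_\sigma$ of degree $M$ vanish to orders at least $M-q_1,\ldots,M-q_\sigma$ at distinct points, and $\sum(q_s+1)\leq M+1$. If $\sum G_s=0$, then every $G_s$ is zero.
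\end{itemize}

\begin{thm}\label{main}
Let $\C$ be an $[n,k]$ Reed--Solomon code over $\CC$, with $k\geq3$ and $n\geq4k\,\alpha(\C)^2$. Then $k$ is even, and $\C$ has type $(p,q)$ for some $p,q$ with
$$\alpha(\C)=\frac k2\,(p+q+2).$$
Conversely, a code of even dimension $k$ and type $(p,q)$ has this value of $\alpha$ whenever $n\geq k^2(p+q+2)$.
\end{thm}
\begin{proof}
Put $a=\alpha(\C)$. By Lemmas \ref{separate} and \ref{second}, $\fa_r(U_N)_a\neq0$ and $\dim U_N\geq2$. Since $a\leq n$, Corollary \ref{parity} shows that $r$ is odd. So $k$ is even and $r\geq3$. The same corollary gives
$$\fa_3(U_N)_a\neq0\qquad\text{and}\qquad\fa_1(U_N)_a\neq0.$$
By Lemma \ref{three}, the first of these forces $\dim U_N=2$.

By the second, a nonzero operator of degree $a$ annihilates $x_1^nP(-x_0/x_1)$. Regard polynomials in $t$ of degree at most $n$ as binary forms of degree $n$, and write $P=F_1+\cdots+F_\sigma$ as in Sylvester's theorem. The $F_s$ are linearly independent, by Jordan's lemma.

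Let $L\in N$. Regarded as a form of degree $M=n+\beta$, the polynomial $LF_s$ vanishes at $\gamma_s$ to order at least $n-p_s-a$. This also holds when $\gamma_s=\infty$, since then $\deg LF_s\leq p_s+\beta$. Put $q_s=p_s+a+\beta$. Then
$$\sum_s(q_s+1)\leq a+a(a+\beta)=a+(2k-3)a^2\leq n.$$
Since $\sum LF_s=LP=0$, Jordan's lemma gives $LF_s=0$ for all $s$. So all the $F_s$ lie in $U_N$, and $\sigma\leq2$.

We cannot have $\sigma=1$, because $n-p_1\geq2$ and the evaluation points are distinct. So $\sigma=2$. Moving $\gamma_1$ to $0$ and $\gamma_2$ to $\infty$ puts $P$ in the form \eqref{type}, with $p=p_1$, $q=p_2$ and $p+q+2\leq a$.

Now $n>p+q+(2k-3)a$. By Theorem \ref{ideal}, $\Theta_{k/2}$ has a nonzero multiple of degree $a$. By Proposition \ref{upper}, $a\leq\deg\Theta_{k/2}$. Hence $a=\deg\Theta_{k/2}=\frac k2(p+q+2)$.

For the converse, the hypothesis on $n$ allows us to apply Theorem \ref{ideal} in all degrees up to $\frac k2(p+q+2)$.
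\end{proof}

\begin{cor}
Let $k\geq3$ and $n\geq4k^3$. An $[n,k]$ Reed--Solomon code over $\CC$ attains the bound \eqref{DFP} if and only if $k$ is even and a M\"obius transformation takes its evaluation points to the $n$-th roots of unity.
\end{cor}
\begin{proof}
If $\alpha(\C)=k$, then Theorem \ref{main} shows that $k$ is even and $p=q=0$. The converse is Theorem \ref{sharp}.
\end{proof}

\subsection{Waring rank}

The {\em Waring rank} of a form of degree $n$ is the least number of $n$-th powers of linear forms needed to write it as a sum. For generic arrangements with $n\geq2k-2$, the lower bound of \cite[Corollary 4.12]{DiFlPe} is $\binom{2k-2}{k-1}$, which does not depend on $n$. For the circulant determinant $f_{n,k}$ of Theorem \ref{sharp} we can determine the order of growth.

\begin{cor}\label{waring}
Fix $k\geq2$, and let $n\to\infty$. Up to positive factors depending only on $k$, the Waring rank of $f_{n,k}$ over $\CC$ is $n^{k-2}$ if $k$ is even, and $n^{k-1}$ if $k$ is odd.
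\end{cor}
\begin{proof}
The rank is at least $\dim(T/\Ann(f_{n,k}))_a$, for every $a$. Take $a=\lfloor(n-1)/(2k-3)\rfloor$. By Theorem \ref{ideal}, this dimension is $\binom{a+k-1}{k-1}$ for odd $k$, and $\binom{a+k-1}{k-1}-\binom{a-1}{k-1}$ for even $k$. This gives both lower bounds.

For odd $k$, the upper bound is $\dim R_n$. For even $k$, the form $H_0H_1$ is squarefree, because its leading monomial is. So the $n$-th powers of the linear forms whose coefficient vectors lie on $H_0H_1=0$ span the kernel of $H_0H_1$ on $R_n$. This kernel contains $f_{n,k}$, and its dimension is $\binom{n+k-1}{k-1}-\binom{n-1}{k-1}$.
\end{proof}

\begin{rem}
In odd dimension our lower bound is proved for Reed--Solomon codes only. We do not know whether $\alpha(\C)$ tends to infinity with $n$ for all complex MDS codes of a fixed odd dimension. Some hypothesis on the code is needed: for $m\geq3$, the form $(x_0^m-x_1^m)(x_1^m-x_2^m)(x_2^m-x_0^m)$ is the Chow form of a $[3m,3,2m]$-linear code, and $\partial_0\partial_1\partial_2$ annihilates it. We also do not know whether the square in Theorem \ref{main} can be removed.
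\end{rem}

\begin{thebibliography}{DiFlPe}

\bibitem[DiFlPe]{DiFlPe} M. DiPasquale, Z. Flores and C. Peterson, {\em The apolar algebra of a product of linear forms}, arXiv:2002.04818.

\bibitem[GaTo]{GaTo} M. Garrousian and \c{S}. Toh\v{a}neanu, {\em Minimum distance of linear codes and the $\alpha$-invariant}, Adv. in Appl. Math. {\bf 71} (2015), 190--207.

\bibitem[Gr]{Gr} D. Grigoriev, {\em Complexity of factoring and calculating the GCD of linear ordinary differential operators}, J. Symbolic Comput. {\bf 10} (1990), 7--37.

\bibitem[IaKa]{IaKa} A. Iarrobino and V. Kanev, {\em Power Sums, Gorenstein Algebras, and Determinantal Loci}, Lecture Notes in Math. 1721, Springer, 1999.

\bibitem[Ki]{Ki} T. Kimura, {\em The $b$-functions and holonomy diagrams of irreducible regular prehomogeneous vector spaces}, Nagoya Math. J. {\bf 85} (1982), 1--80.

\bibitem[Sh]{Sh} T. Shintani, {\em On Dirichlet series whose coefficients are class numbers of integral binary cubic forms}, J. Math. Soc. Japan {\bf 24} (1972), 132--188.

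\bibitem[St]{St} B. Sturmfels, {\em Solving algebraic equations in terms of $\mathcal A$-hypergeometric series}, Discrete Math. {\bf 210} (2000), 171--181.

\bibitem[TeWo]{TeWo} Z. Teitler and A. Woo, {\em Power sum decompositions of defining equations of reflection arrangements}, arXiv:1304.7202.

\bibitem[To]{To} \c{S}. Toh\v{a}neanu, {\em On the De Boer--Pellikaan method for computing minimum distance}, J. Symbolic Comput. {\bf 45} (2010), 965--974.

\end{thebibliography}

\end{document}
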